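\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sym}{\mathcal{S}}
\newcommand{\qm}{\mathcal{M}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\pis}{\pi\sym}
\newcommand{\pisa}{\pi(S_A)}
\newcommand{\pisb}{\pi(S_B)}
\newcommand{\cn}[2]{\|#1\|_{(#2)}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\vol}{vol}

\title[Uniform Degree Bounds for Projections of Spectrahedra]{Uniform Degree Bounds for Positivity and Containment on Projections of Spectrahedra}
\author{Claude}
\date{Autonomous unpublished manuscript}

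\begin{document}

\begin{abstract}
Kellner's Positivstellensatz certifies positive definiteness of a matrix polynomial on a bounded projected spectrahedron by sums of squares that do not involve the projection variables. It gives no bound on their degrees. We prove that degree $O(dN\log(1+\min\{d,N\}))$ suffices, where $N=\delta\sqrt\kappa$. Here $d$ is the dimension of the projection, $\delta$ is the degree of the matrix polynomial, and $\kappa$ is the ratio of its extreme eigenvalues on the set. The implied constant is absolute. In particular, it does not depend on the pencil, on the number of projection variables, or on any matrix size. Degree of order $dN$ is necessary, even on polytopes. We deduce uniform quadratic convergence rates for semidefinite hierarchies that decide containment of a projected spectrahedron in a spectrahedron or in another projected spectrahedron.
\end{abstract}

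\maketitle

\section{Introduction}

Whether one spectrahedron lies inside another is a co-NP-hard question, and it is usually approached through sufficient semidefinite conditions. Such conditions were given by Ben-Tal and Nemirovski~\cite{BN} for cubes and by Helton, Klep, and McCullough~\cite{HKM} in general. Kellner, Theobald, and Trabandt~\cite{KTT} strengthened them to a hierarchy. Kellner~\cite{Kellner} then allowed the inner set to be the projection $\pisa\subseteq\R^d$ of a spectrahedron. His hierarchy rests on a Positivstellensatz that extends a scalar theorem of Gouveia and Netzer~\cite{GN}: if the pencil $A$ is strictly feasible and $\pisa$ is bounded, then every matrix polynomial positive definite on $\cl\pisa$ has a sum of squares certificate in the variables of $\R^d$ alone. The proof uses the theorem of Scherer and Hol~\cite{SH} and does not bound the degree.

Much is now known about degrees in related Positivstellens\"atze. For sets defined by a polynomial matrix inequality, Huang~\cite{Huang}, building on Baldi and Mourrain~\cite{BM}, proved a bound of order $\delta^{14\eta}\kappa^{7\eta+3}$. Here $\delta$ is the degree of the matrix polynomial, $\kappa$ is a condition number, and $\eta$ is a {\L}ojasiewicz exponent. The constant grows at least exponentially with the size of the constraint. For a fixed finite Archimedean system of scalar constraints, Zhao and Gan~\cite{ZG} showed that the worst-case order in $\kappa$ is $\sqrt\kappa\log^2\kappa$. Taveira Blomenhofer et al.~\cite{TB} announced the same result with formal proofs. They also obtain order $\sqrt\kappa$ when the {\L}ojasiewicz exponent is one, and order $\kappa^{1/4}$ when the active constraints have independent gradients. In all these results the constant depends on the constraints. Bounds with good dependence on the dimension are known for particular domains, notably the sphere~\cite{FF}, the ball, and the simplex~\cite{Slot}.

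Our aim is a single bound that holds for all projected spectrahedra and accounts for every parameter. Let $F$ be a symmetric matrix polynomial of degree at most $\delta$ with $I\preceq F\preceq\kappa I$ on $\pisa$. The contributions are as follows.
\begin{enumerate}
\item Kellner's certificate for $F$ exists in degree
\[
 C\,d\,\delta\sqrt\kappa\,\log\bigl(1+\min\{d,\delta\sqrt\kappa\}\bigr)
\]
with an absolute constant $C$ (Theorem~\ref{thm:main}). No feature of the pencil enters, and $F$ is measured only on the set itself. This follows from a Positivstellensatz for arbitrary compact convex sets (Theorem~\ref{thm:convex}). To our knowledge, the bound is new already for scalar polynomials on polytopes.
\item Degree of order $d\,\delta\sqrt\kappa$ is necessary, simultaneously in all three parameters (Theorem~\ref{thm:lower}). Thus the bound is optimal if either $d$ or $\delta\sqrt\kappa$ is bounded, and it is always optimal up to a factor $O(\log d)$. We do not know whether the remaining logarithm is needed.
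\item Step $t$ of Kellner's containment hierarchy has relative error $O((d\log(1+d)/t)^2)$, uniformly over all instances (Corollary~\ref{cor:pis-s}). One fixed pair of spectrahedra in $\R^3$ has error of exact order $t^{-2}$ (Example~\ref{ex:fixed}).
\item There is a hierarchy with a corresponding bound when both sets are projections (Corollary~\ref{cor:pis-pis}).
\end{enumerate}

The main step is to certify a bound on the supremum norm of a polynomial in a degree proportional to its own. For this we apply the Weyl functional calculus~\cite{Anderson} to truncated multiplication operators. This calculus is supported in the convex hull of the joint numerical range; see also~\cite{SW}. We combine it with localization in a metric of Dubiner type~\cite{Dubiner}. The doubling property of such a metric, and polynomials that decay fast in it, are due to Dai and Prymak~\cite{DP} for general convex bodies. We need an exact partition of unity with polynomial dependence on $d$, and we construct one directly.

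\smallskip
Section~\ref{sec:prelim} fixes the notation and collects the results we quote. In Section~\ref{sec:possatz} we state the Positivstellensatz and reduce it to a norm estimate, which is proved in Section~\ref{sec:norm}. Section~\ref{sec:contain} treats the containment problems, and Section~\ref{sec:lower} contains the lower bounds.

\section{Preliminaries}\label{sec:prelim}

We write $\sym^k[x]$ for the real symmetric $k\times k$ matrix polynomials in $x=(x_1,\dots,x_d)$. The cone $\Sigma^k_t[x]$ consists of all $UU^T\in\sym^k[x]$ with $\deg U\le t$. A linear pencil
\[
 A(x,y)=A_0+\sum_{i=1}^d x_iA_i+\sum_{j=1}^m y_jA'_j\in\sym^k[x,y]
\]
defines the spectrahedron $S_A=\{(x,y)\mid A(x,y)\succeq0\}$, whose projection to the $x$-coordinates is denoted by $\pisa$. The pencil is \emph{strictly feasible} if it is positive definite at some point. A \emph{convex body} is a compact convex set with nonempty interior. For matrices, $\|\cdot\|$ is the spectral norm, and $\|P\|_K=\max_{x\in K}\|P(x)\|$. The letters $C,C_0,C_1,\dots$ denote absolute constants, which we do not try to optimize.

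\subsection{Kellner's Positivstellensatz}

For a matrix $S=(S_{ij})_{i,j=1}^l$ with $k\times k$ blocks and a $k\times k$ matrix $M$, put $\langle S,M\rangle_l=(\langle S_{ij},M\rangle)_{i,j=1}^l$. The truncated quadratic module of the projection is
\[
 \qm^l_t(\pi A)=\bigl\{S_0+\langle S,A(x,0)\rangle_l \bigm| S_0\in\Sigma^l_t[x],\ S\in\Sigma^{kl}_t[x],\ \langle S,A'_j\rangle_l=0\ \ \forall j\bigr\}.
\]
Its elements are positive semidefinite on $\pisa$, and membership is a semidefinite feasibility problem. The following is the result that we improve.

\begin{prop}[{\cite[Theorem 5.7]{Kellner}}]\label{prop:kellner}
If $A$ is strictly feasible and $\pisa$ is bounded, then each $F\in\sym^l[x]$ with $F\succ0$ on $\cl\pisa$ lies in $\qm^l_t(\pi A)$ for some $t$.
\end{prop}

From its proof, and from~\cite{GN}, we take one observation.

\begin{lemma}\label{lem:dual}
Let $A$ be strictly feasible, let $a$ be an affine function that is nonnegative on $\pisa$, and let $u\in\R[x]^l$ have degree at most $t$. Then $a\,uu^T\in\qm^l_t(\pi A)$.
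\end{lemma}

\begin{proof}
Strong duality for semidefinite programs gives $z_0\ge0$ and $Z\succeq0$ with $a(x)=z_0+\langle Z,A(x,0)\rangle$ and $\langle Z,A'_j\rangle=0$ for all $j$. Take $S_0=z_0uu^T$ and $S=uu^T\otimes Z$.
\end{proof}

\subsection{Tools from Analysis}

Consider a ball of radius $R$ in a real normed space of dimension $d$. By comparison of volumes, a subset whose points have mutual distances at least $r$ has at most
\begin{equation}\label{eq:volume}
 (1+2R/r)^d
\end{equation}
elements. Hence any subset of the ball is covered by that many balls of radius $r$ centered in the subset.

The Chebyshev polynomial $T_\nu$ is bounded by one on $[-1,1]$ and satisfies
\begin{equation}\label{eq:cheb}
 T_\nu(1+s)\ge1+\nu^2s\qquad(s\ge0).
\end{equation}
If a complex polynomial $p$ of degree at most $n$ is bounded by one on $[-1,1]$, then Bernstein's growth inequality gives
\begin{equation}\label{eq:bernstein}
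 |p(\mathrm is)|\le\bigl(s+\sqrt{1+s^2}\bigr)^n\le e^{ns}\qquad(s\ge0).
\end{equation}

We use the following case of the Paley--Wiener--Schwartz theorem.

\begin{prop}[{\cite[Theorem 7.3.1]{Hormander}}]\label{prop:pws}
Let $K\subseteq\R^d$ be compact and convex with support function $h_K$. Let $\Phi$ be an entire function on $\CC^d$ such that $|\Phi(\zeta)|\,e^{-h_K(\operatorname{Im}\zeta)}$ is bounded. Then there is a distribution $\mathcal T$ supported in $K$ with $\mathcal T(e^{-\mathrm i\zeta^Tx})=\Phi(\zeta)$.
\end{prop}

The next statement is the Cauchy--Leray formula for convex domains~\cite[Chapter IV, \S3]{Range}, applied to the unit ball of a norm.

\begin{prop}\label{prop:leray}
Let $|\cdot|$ be a complex norm on $\CC^d$ that is smooth away from the origin. For $|\zeta|=1$ let $\lambda_\zeta$ be the complex linear form with $\lambda_\zeta(\zeta)=1$ and $|\lambda_\zeta(z)|\le|z|$. There is a probability measure $\sigma$ on the unit sphere such that every polynomial $p$ satisfies
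\[
 p(z)=\int p(\zeta)\,(1-\lambda_\zeta(z))^{-d}\,d\sigma(\zeta)\qquad(|z|<1).
\]
\end{prop}

Indeed, with $g=|\cdot|^2-1$ one has $\lambda_\zeta=\partial g(\zeta)$, and $\sigma$ is given by $(2\pi\mathrm i)^{-d}\partial g\wedge(\bar\partial\partial g)^{d-1}$. It is nonnegative since the Levi form of $g$ is positive semidefinite. Taking $p=1$ and $z=0$ shows that its mass is one.

Let $W$ be the space of functions $f(x)=\int e^{\mathrm i\xi^Tx}\,d\sigma(\xi)$, where $\sigma$ is a finite measure on $\R^d$ with complex scalar or matrix values. Let $\|f\|_W$ be the total variation of $\sigma$ with respect to the spectral norm. This norm is submultiplicative and does not increase under affine substitutions. By Plancherel's theorem and the Cauchy--Schwarz inequality, bounded measurable sets $E,D$ satisfy
\begin{equation}\label{eq:conv}
 \|1_E*1_D\|_W\le(\vol E\cdot\vol D)^{1/2}.
\end{equation}

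\section{A Uniform Positivstellensatz}\label{sec:possatz}

For $d,N\ge1$ set
\[
 \tau(d,N)=d\,N\log(1+\min\{d,N\}).
\]
Multiplying the arguments by constants changes $\tau$ by at most a constant factor. Any $F$ as in Proposition~\ref{prop:kellner} can be scaled to satisfy the hypothesis of our main theorem.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $A(x,y)\in\sym^k[x,y]$ be a strictly feasible linear pencil such that $\pisa\subseteq\R^d$ is bounded. Let $F\in\sym^l[x]$ have degree at most $\delta$, where $\delta\ge1$, and suppose that $I_l\preceq F\preceq\kappa I_l$ on $\pisa$. Then
\[
 F\in\qm^l_t(\pi A)\qquad\text{for all } t\ge C\,\tau(d,\delta\sqrt\kappa).
\]
\end{thm}

By Lemma~\ref{lem:dual}, this is a consequence of the next statement with $K=\cl\pisa$.

\begin{thm}\label{thm:convex}
Let $K\subseteq\R^d$ be nonempty, compact, and convex. Let $F\in\sym^l[x]$ have degree at most $\delta$, where $\delta\ge1$, and suppose that $I_l\preceq F\preceq\kappa I_l$ on $K$. Then $F$ is a finite sum
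\[
 F=\sum_j a_j\,u_ju_j^T,
\]
where the $a_j$ are affine functions positive on $K$ and the $u_j\in\R[x]^l$ have degree at most $C\,\tau(d,\delta\sqrt\kappa)$.
\end{thm}

By Farkas' Lemma, Theorem~\ref{thm:convex} also covers nonempty bounded projections of polyhedra without strict feasibility. Apart from the logarithm, the bound cannot be lowered.

\begin{thm}\label{thm:lower}
Let $d\ge2$ and $\delta\ge1$ be integers and let $\kappa\ge6$. There are $A$ and $F$ as in Theorem~\ref{thm:main}, with $A$ diagonal and $m=0$, such that $F\in\qm^l_t(\pi A)$ implies
\[
 t+1>\tfrac1{40}\,d\,\delta\sqrt\kappa .
\]
For $\delta\ge2$ one can take $l=1$.
\end{thm}

The proof is given in Section~\ref{sec:lower}. The polytope there depends on $\kappa$, so there is no conflict with the order $\kappa^{1/4}$ found in~\cite{TB} for a fixed regular system.

\subsection{Certified Norms}

Fix a convex body $K\subseteq\R^d$. Let $\QQ^l_t$ be the cone of finite sums $\sum_ja_ju_ju_j^T$, where the $a_j$ are affine and nonnegative on $K$ and the $u_j\in\R[x]^l$ have degree at most $t$. We omit $l$ when it is clear. Note that $R^T\QQ_tR\subseteq\QQ_{t+\deg R}$ for every matrix polynomial $R$. For a real $l'\times l$ matrix polynomial $P$ define
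\[
 \cn Pt=\inf\{\gamma>0\mid \gamma^2I_l-P^TP\in\QQ^l_t\}.
\]
Every $\gamma>\cn Pt$ is admissible in this infimum. Let
\[
 \Gamma(n,t)=\sup\{\cn Pt\mid \deg P\le n,\ \|P\|_K\le1\},
\]
where $P$ ranges over matrix polynomials of all formats. This quantity is nondecreasing in $n$ and nonincreasing in $t$.

\begin{thm}\label{thm:norm}
For every convex body $K\subseteq\R^d$, every $n\ge1$, and every $t\ge C_0\,\tau(d,n)$, we have $\Gamma(n,t)\le2$.
\end{thm}

We first derive the Positivstellensatz from this. Chebyshev polynomials are a standard source of the factor $\sqrt\kappa$; compare~\cite{Stengle,HS,ZG}.

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Let $K'$ be the sum of $K$ and a ball so small that $I\preceq2F\preceq4\kappa I$ on $K'$. We use the cones $\QQ_t$ of the convex body $K'$. This suffices, because a nonzero affine function that is nonnegative on $K'$ is positive on $K$.

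Put $G=(2F-I)/(4\kappa)$, $\nu=\lceil3\sqrt\kappa\,\rceil$, $n=\nu\delta$, and $P=T_\nu(I-2G)$. Since $0\preceq G\preceq I$ on $K'$, we have $\|P\|_{K'}\le1$. By Theorem~\ref{thm:norm}, $9I-P^2\in\QQ_t$ for $t=\max\{n,\lceil C_0\tau(d,n)\rceil\}$.

The polynomial $s(\lambda)=\lambda+T_\nu(1-2\lambda)^2/(4\nu^2)$ is nonnegative on $\R$. For $\lambda\ge0$ this is clear, and for $\lambda<0$ it follows from~\eqref{eq:cheb}. So $s$ is a sum of squares of polynomials of degree at most $\nu$, and $s(G)\in\Sigma^l_n[x]$. Therefore
\[
 \frac F{2\kappa}=s(G)+\frac{9I-P^2}{4\nu^2}+\Bigl(\frac1{4\kappa}-\frac9{4\nu^2}\Bigr)I\in\QQ_t .
\]
As $n\le4\delta\sqrt\kappa$, the degree is as claimed.
\end{proof}

The proof of Theorem~\ref{thm:norm} uses four rules.

\begin{lemma}\label{lem:rules}
\
\begin{enumerate}
\item If $\deg R\le t$ and $\cn Ps,\cn Rt$ are finite, then $\cn{PR}{s+t}\le\cn Ps\cn Rt$.
\item $\cn{\bigoplus_jP_j}t\le\max_j\cn{P_j}t$.
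\item Let $E\in\R[x]$ satisfy $\deg E\le s$ and $\cn Es<\frac12$. If $t\ge s+\deg P$, then $\cn Pt\le2\cn{(1-E)P}t$.
\item If $p$ is a positive integer and $pn\le t$, then $\Gamma(n,t)^p\le\Gamma(pn,t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1): Use $\beta^2\gamma^2I-R^TP^TPR=R^T(\beta^2I-P^TP)R+\beta^2(\gamma^2I-R^TR)$.

(2): Add the certificates of the blocks.

(3): This follows from the identity
\[
 4\gamma^2I-P^TP=4\bigl(\gamma^2I-(1-E)^2P^TP\bigr)+\bigl(2(1-2E)^2+(1-4E^2)\bigr)P^TP,
\]
in which the last scalar factor belongs to $\QQ^1_s$.

(4): Let $\deg P\le n$, $\|P\|_K\le1$, and $\gamma>\Gamma(pn,t)^{1/p}$. The symmetric matrix polynomial $H=\gamma^{-1}\bigl[\begin{smallmatrix}0&P^T\\P&0\end{smallmatrix}\bigr]$ has $\cn{H^p}t<1$, so $I-H^{2p}\in\QQ_t$. The polynomial $s(\lambda)=\lambda^{2p}-p\lambda^2+p-1$ is nonnegative and hence a sum of squares. Thus $p(I-H^2)=(I-H^{2p})+s(H)\in\QQ_t$. The first diagonal block gives $\cn Pt\le\gamma$.
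\end{proof}

\section{Sum of Squares Certificates for the Supremum Norm}\label{sec:norm}

In this section $K\subseteq\R^d$ is a convex body. Let $\Lambda$ be the compact set of affine functions $a$ with $a\ge0$ on $K$ and $\max_Ka=1$. We write $\bar a$ for the linear part of $a$, extended complex linearly to $\CC^d$. We prove two estimates for $\Gamma$, both exponential in $d$, and then take roots by means of Lemma~\ref{lem:rules}(4).

\subsection{From Fourier Transforms to Certificates}

\begin{prop}\label{prop:first}
For $n\ge d$ we have $\Gamma(n,n)\le(350\,n/d)^{2d}$.
\end{prop}

The proof needs three lemmas. The first produces a certificate with no loss in the degree.

\begin{lemma}\label{lem:weyl}
Let $P$ be a real $l'\times l$ matrix polynomial of degree at most $t$. If $f\in W$ agrees with $P$ on a neighborhood of $K$, then $\cn Pt\le\|f\|_W$.
\end{lemma}

\begin{proof}
Suppose that $\gamma>\|f\|_W$ and $\gamma^2I-P^TP\notin\QQ^l_t$. Then there is a nonzero linear functional $L$ on the elements of $\sym^l[x]$ of degree at most $2t+1$ such that
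\begin{equation}\label{eq:separate}
 L\ge0\text{ on }\QQ^l_t\qquad\text{and}\qquad L(P^TP)\ge\gamma^2L(I).
\end{equation}
For an affine function $a$, consider the symmetric bilinear form $\beta_a(u,v)=\frac12L(a(uv^T+vu^T))$ on the vectors $u,v\in\R[x]^l$ of degree at most $t$. It is positive semidefinite if $a\ge0$ on $K$. Taking $a=c\pm x_i$ with $c$ large shows that the kernel of $\beta_1$ lies in the kernel of each $\beta_{x_i}$.

Let $H$ be the complexified quotient by this kernel, with the inner product induced by $\beta_1$. The forms $\beta_{x_i}$ define self-adjoint operators $Y_i$ on $H$, and
\begin{equation}\label{eq:mult}
 Y_i[u]=[x_iu]\qquad\text{if }\deg u<t .
\end{equation}
Let $e_1,\dots,e_l$ be the unit vectors and put $\mathbf e=([e_1],\dots,[e_l])\in H^l$. Then $\|\mathbf e\|^2=L(I)$. If $\mathbf e=0$, then $H=0$ by~\eqref{eq:mult}, so all $\beta_a$ vanish and $L=0$. Hence $L(I)>0$.

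Write $\zeta\cdot Y=\sum_i\zeta_iY_i$. For real $\xi$ the function $h_K(\xi)-\xi^Tx$ is nonnegative on $K$, so $\xi\cdot Y\preceq h_K(\xi)I$. The Hermitian part of $-\mathrm i\zeta\cdot Y$ is $(\operatorname{Im}\zeta)\cdot Y$. Differentiating $\|\exp(-\mathrm is\,\zeta\cdot Y)v\|^2$ with respect to $s$ therefore gives
\[
 \|\exp(-\mathrm i\zeta\cdot Y)\|\le e^{h_K(\operatorname{Im}\zeta)}\qquad(\zeta\in\CC^d).
\]
By Proposition~\ref{prop:pws}, applied to each entry, there is an operator-valued distribution $\mathcal T$ supported in $K$ with $\mathcal T(e^{\mathrm i\xi^Tx})=\exp(\mathrm i\xi\cdot Y)$. This is the Weyl calculus of $Y$. Differentiation at the origin gives $\mathcal T((\xi^Tx)^j)=(\xi\cdot Y)^j$. Powers of linear forms span the polynomials, so~\eqref{eq:mult} implies $\mathcal T(p)[e_j]=[pe_j]$ whenever $\deg p\le t$. Apply $\mathcal T$ to the entries of $P$ to obtain an operator $\mathcal T(P)\colon H^l\to H^{l'}$. The components of $\mathcal T(P)\mathbf e$ are the classes of the rows of $P$, whence
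\[
 \|\mathcal T(P)\mathbf e\|^2=L(P^TP).
\]

Let $\psi_\varepsilon$ be a smooth probability density supported in the ball of radius $\varepsilon$ about the origin. Then $f*\psi_\varepsilon=\int e^{\mathrm i\xi^Tx}d\sigma_\varepsilon(\xi)$, where $\sigma_\varepsilon$ has total variation at most $\|f\|_W$ and finite moments of all orders. So the integral converges in $C^\infty$, and
\[
 \mathcal T(f*\psi_\varepsilon)=\int d\sigma_\varepsilon(\xi)\otimes\exp(\mathrm i\xi\cdot Y).
\]
The exponentials are unitary, so this operator has norm at most $\|f\|_W$. For small $\varepsilon$ we have $f*\psi_\varepsilon=P*\psi_\varepsilon$ near $K$, and the polynomials $P*\psi_\varepsilon$ converge to $P$ coefficientwise. Hence $\|\mathcal T(P)\|\le\|f\|_W$. This yields $L(P^TP)\le\|f\|_W^2L(I)$, contradicting~\eqref{eq:separate}.
\end{proof}

The second lemma constructs $f$ from bounds on a complex neighborhood.

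\begin{lemma}\label{lem:extend}
Let $|\cdot|$ be a complex norm on $\CC^d$ and let $D=\{x\in\R^d\mid|x|\le\frac1{32}\}$. Suppose that $Z\subseteq\bigcup_{j=1}^M(p_j+D)$ with $p_j\in\R^d$. Let $P$ be a matrix polynomial with $\|P(p_j+\zeta)\|\le1$ for all $j$ and all $|\zeta|\le1$. Then there is $f\in W$ with $f=P$ on $Z+D$ and $\|f\|_W\le4^dM$.
\end{lemma}

\begin{proof}
Choose a norm $|\cdot|'$, smooth away from the origin, with $|\cdot|\le|\cdot|'\le2|\cdot|$. Apply Proposition~\ref{prop:leray} to it and compare homogeneous parts. This gives
\[
 P(p_j+z)=\int P(p_j+\zeta)\sum_{i=0}^{\deg P}\binom{d+i-1}{i}\lambda_\zeta(z)^i\,d\sigma(\zeta).
\]
The integrand is continuous with values in a finite-dimensional space of polynomials in $z$. Hence the integral is a finite convex combination of its values.

For $z\in4D$ we have $|\lambda_\zeta(z)|\le\frac14$. The triangle wave
\[
 \omega(s)=\frac2{\pi^2}\sum_{i\ge0}\frac{(-1)^i\sin(2\pi(2i+1)s)}{(2i+1)^2}
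\]
equals $s$ on $[-\frac14,\frac14]$ and has $\|\omega\|_W=\frac14$. On $4D$ we may thus replace $\lambda_\zeta$ by the function $\omega(\operatorname{Re}\lambda_\zeta)+\mathrm i\,\omega(\operatorname{Im}\lambda_\zeta)$, whose $W$-norm is at most $\frac12$. We obtain $f_j\in W$ with $f_j=P$ on $p_j+4D$ and
\[
 \|f_j\|_W\le\sum_{i\ge0}\binom{d+i-1}i2^{-i}=2^d .
\]

Split $\bigcup_j(p_j+3D)$ into disjoint measurable sets $E_j\subseteq p_j+3D$, and put $\chi_j=1_{E_j}*1_D/\vol D$. Then $\chi_j$ vanishes outside $p_j+4D$, the $\chi_j$ sum to one on $Z+D$, and $\|\chi_j\|_W\le3^{d/2}$ by~\eqref{eq:conv}. Take $f=\sum_j\chi_jf_j$.
\end{proof}

The third lemma supplies the complex neighborhoods.

\begin{lemma}\label{lem:growth}
Let $\deg P\le n$ and $\|P\|_K\le1$. Let $x,o\in K$, $0<\eta\le\frac14$, and $\zeta\in\CC^d$ satisfy
\[
 |\bar a(\zeta)|\le\eta\sqrt{a(x)a(o)}+\eta^2a(o)\qquad\text{for all }a\in\Lambda .
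\]
Then $\|P(x+\zeta)\|\le e^{8n\eta}$.
\end{lemma}

\begin{proof}
Consider the parabola
\[
 c(s)=x+(s^2+4\eta^2)(o-x)+\operatorname{Re}\zeta+\frac s{2\eta}\operatorname{Im}\zeta ,
\]
for which $c(2\mathrm i\eta)=x+\zeta$. Let $s\in[-\frac12,\frac12]$ and $\vartheta=s^2+4\eta^2$, so that $4\eta^2\le\vartheta\le\frac12$. For $a\in\Lambda$,
\[
 \Bigl|\bar a\Bigl(\operatorname{Re}\zeta+\frac s{2\eta}\operatorname{Im}\zeta\Bigr)\Bigr|\le\frac{\sqrt\vartheta}{2\eta}|\bar a(\zeta)|\le\frac{a(x)+\vartheta a(o)}4+\frac{\vartheta a(o)}4\le(1-\vartheta)a(x)+\vartheta a(o).
\]
Thus $a(c(s))\ge0$ for all $a\in\Lambda$, that is, $c(s)\in K$. Now apply~\eqref{eq:bernstein} to the polynomials $v^*P(c(s/2))u$ of degree at most $2n$, where $u,v$ are complex unit vectors.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:first}]
Let $\deg P\le n$ and $\|P\|_K\le1$. Put $\eta=d/(4n)$ and $|\zeta|=4\eta^{-2}\max_{a\in\Lambda}|\bar a(\zeta)|$. The forms $\bar a$ make up the polar of $K-K$. So the real unit ball of this norm is $\frac{\eta^2}4(K-K)$.

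If $|\zeta|\le1$, then $\zeta=\frac{\eta^2}4(p_1-p_2+\mathrm ip_3-\mathrm ip_4)$ with $p_1,\dots,p_4\in K$. For $o=\frac14\sum_ip_i$ we get $|\bar a(\zeta)|\le\eta^2a(o)$. Lemma~\ref{lem:growth} gives $\|P(x+\zeta)\|\le e^{2d}$ for all $x\in K$. By~\eqref{eq:volume}, $K$ is covered by $(1+256\eta^{-2})^d$ balls of radius $\frac1{32}$ centered in $K$. Lemmas~\ref{lem:extend} and~\ref{lem:weyl} now yield
\[
 \cn Pn\le\bigl(4e^2(1+4096\,n^2/d^2)\bigr)^d\le(350\,n/d)^{2d}.\qedhere
\]
\end{proof}

\subsection{A Polynomial Partition of Unity}

To remove the dependence on $n$ from Proposition~\ref{prop:first}, we localize. For $x,u\in K$, $r>0$, and $\zeta\in\CC^d$ define
\[
 \rho(x,u)=\max_{a\in\Lambda}\bigl|\sqrt{a(x)}-\sqrt{a(u)}\bigr|,\qquad
 |\zeta|_{u,r}=\max_{a\in\Lambda}\frac{|\bar a(\zeta)|}{r(\sqrt{a(u)}+r)} .
\]
Then $\rho\le1$ is a continuous metric on $K$, a variant of those in~\cite{Dubiner,DP}, and $|\cdot|_{u,r}$ is a norm. A set is \emph{$r$-separated} if its points have mutual $\rho$-distances at least $r$.

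\begin{prop}\label{prop:partition}
Let $0<r\le1$ and let $q$ be a positive integer. There are a finite $r$-separated set $U\subseteq K$ and polynomials $\varphi_u$, $u\in U$, of degree at most $1800\,d^3q/r$ such that, for all $x\in K$,
\[
 \varphi_u(x)\ge0,\qquad\sum_{u\in U}\varphi_u(x)=1,\qquad\sum_{u\in U}\varphi_u(x)\rho(x,u)^q\le(2r)^q .
\]
\end{prop}

We begin by comparing the metric with the norms.

\begin{lemma}\label{lem:metric}
Let $x,u\in K$ and $r>0$. Put $R=\rho(x,u)/r$ and $w=|x-u|_{u,r}$.
\begin{enumerate}
\item $|\zeta|_{x,r}\le(1+R)|\zeta|_{u,r}$ for all $\zeta$.
\item $R^2/(1+R)\le w\le R(2+R)$. In particular, $R\le w+\sqrt w$.
\item An $r$-separated set has at most $2881^d$ points within $\rho$-distance $8r$ of $u$.
\item There are $a_1,\dots,a_d\in\Lambda$ such that the linear forms $z_i=\bar a_i/(r(\sqrt{a_i(u)}+r))$ satisfy $\|z(\zeta)\|_\infty\le|\zeta|_{u,r}\le d\,\|z(\zeta)\|_\infty$.
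\end{enumerate}
\end{lemma}

We call the functions in part (4) a \emph{frame} at $(u,r)$.

\begin{proof}
(1): We have $\sqrt{a(u)}+r\le\sqrt{a(x)}+(1+R)r\le(1+R)(\sqrt{a(x)}+r)$.

(2): The upper bound follows from $|a(x)-a(u)|\le Rr(2\sqrt{a(u)}+Rr)$. If $a$ attains the maximum in $\rho(x,u)$, then
\[
 |a(x)-a(u)|\ge Rr\max\{\sqrt{a(u)},Rr\}\ge Rr\cdot\frac{R\sqrt{a(u)}+Rr}{1+R},
\]
which gives the lower bound. Solving $R^2\le w(1+R)$ for $R$ gives the last claim.

(3): By (2), these points lie in the $|\cdot|_{u,r}$-ball of radius $80$ about $u$. Two of them, $x$ and $x'$, satisfy $|x'-x|_{x,r}\ge\frac12$ by (2), and so $|x'-x|_{u,r}\ge\frac1{18}$ by (1). Apply~\eqref{eq:volume}.

(4): Choose the $a_i$ to maximize $|\det(z_1,\dots,z_d)|$. By Cramer's rule, every form $\bar a/(r(\sqrt{a(u)}+r))$ is a combination of the $z_i$ with coefficients in $[-1,1]$.
\end{proof}

In one variable the partition is provided by the classical Jackson kernel.

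\begin{lemma}\label{lem:jackson}
Let $0<\varepsilon\le1$ and let $q$ be a positive integer. There are finitely many points $s_j\in[0,1]$ and polynomials $h_j$ of degree at most $6q/\varepsilon$ such that, for $s\in[0,1]$,
\[
 h_j(s)\ge0,\qquad\sum_jh_j(s)=1,\qquad\sum_jh_j(s)\bigl|\sqrt s-\sqrt{s_j}\bigr|^{2q}\le\varepsilon^{2q}.
\]
\end{lemma}

\begin{proof}
Let $\nu=\lceil3/\varepsilon\rceil$ and $J(\theta)=(\sin(\nu\theta/2)/\sin(\theta/2))^{2q+2}$. This is an even trigonometric polynomial of degree $(q+1)(\nu-1)\le6q/\varepsilon$. Considering $|\theta|\le\pi/\nu$ shows that its mean $\bar J$ is at least $\nu^{-1}(2\nu/\pi)^{2q+2}$. The mean of $J(\theta)\sin^{2q}(\theta/2)$ is at most that of $(\sin(\nu\theta/2)/\sin(\theta/2))^2$, which is $\nu$.

Take an integer $M>\deg J+q$. For $1\le j\le M$ put $\theta_j=2\pi j/M$ and $s_j=\sin^2(\theta_j/2)$, and define the polynomial $h_j$ by
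\[
 h_j(\sin^2(\theta/2))=\frac{J(\theta-\theta_j)+J(\theta+\theta_j)}{2M\bar J}.
\]
Averaging over the $\theta_j$ is exact in degrees below $M$, so $\sum_jh_j=1$. For $s=\sin^2(\theta/2)$ we have $|\sqrt s-\sqrt{s_j}|\le|\sin((\theta\pm\theta_j)/2)|$ with either sign. The last sum in the statement is therefore at most $\nu/\bar J\le(\pi/2)^{2q+2}\nu^{-2q}\le(3/\nu)^{2q}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:partition}]
We first show the following for $r=1,\frac12,\frac14,\dots$. There is a finite family of points $u\in K$, with repetitions allowed, and of polynomials $\varphi_u$ of degree at most $900\,d^3q/r$ that are nonnegative on $K$, sum to one, and satisfy
\begin{equation}\label{eq:moment}
 \sum_u\varphi_u(x)\rho(x,u)^q\le r^q\qquad(x\in K).
\end{equation}
For $r=1$ take a single point.

To pass from $r$ to $r/2$, apply Lemma~\ref{lem:jackson} with $\varepsilon=r/(150d^2)$. For each $u$ choose a frame $a_1,\dots,a_d$ at $(u,r)$. To $u$ and each tuple $\mathbf j=(j_1,\dots,j_d)$ assign the polynomial
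\[
 \varphi_u(x)\prod_{i=1}^dh_{j_i}(a_i(x))
\]
and a point $v\in K$ that minimizes $\max_i|\sqrt{a_i(v)}-\sqrt{s_{j_i}}|$. These polynomials are nonnegative on $K$, sum to one, and have degree at most $1800\,d^3q/r$, as required.

Fix $x\in K$ and regard their values as a probability distribution on the pairs $(u,\mathbf j)$. Put
\[
 R=\frac{\rho(x,u)}r,\qquad\xi=\frac2r\max_i\bigl|\sqrt{a_i(x)}-\sqrt{s_{j_i}}\bigr|,\qquad\beta=d\,\xi(2+\xi).
\]
By the choice of $v$ we have $|\sqrt{a_i(v)}-\sqrt{a_i(x)}|\le\xi r$. Hence
\[
 |\bar a_i(v-x)|\le\xi r\bigl(2\sqrt{a_i(x)}+\xi r\bigr)\le\xi(2+\xi)(1+R)\,r\bigl(\sqrt{a_i(u)}+r\bigr).
\]
Lemma~\ref{lem:metric}(4) gives $|v-x|_{u,r}\le\beta(1+R)$. With $r'=(1+R)r$, every $a\in\Lambda$ thus satisfies
\[
 |\bar a(v-x)|\le\beta r'\bigl(\sqrt{a(u)}+r\bigr)\le\beta r'\bigl(\sqrt{a(x)}+r'\bigr).
\]
This says that $|v-x|_{x,r'}\le\beta$. By Lemma~\ref{lem:metric}(2) at scale $r'$,
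\begin{equation}\label{eq:contract}
 \rho(x,v)\le(\beta+\sqrt\beta)\,(r+\rho(x,u)).
\end{equation}

Conditionally on $u$, Lemma~\ref{lem:jackson} gives $\|\xi\|_{L^{2q}}\le2d\varepsilon/r=1/(75d)$. So, still conditionally, $\|\beta\|_{L^q}\le\frac1{25}$ and $\|\beta+\sqrt\beta\|_{L^q}\le\frac1{25}+\frac15<\frac14$. By~\eqref{eq:contract} and~\eqref{eq:moment}, the unconditional $L^q$-norm of $\rho(x,v)$ is at most $\frac14\cdot2r$. This completes the induction.

For arbitrary $r\in(0,1]$, use the family belonging to the power of two in $(r/2,r]$. Let $U$ be a maximal $r$-separated subset of $K$. Move each point of the family to a point of $U$ within distance $r$, and add the polynomials that arrive at the same point. By Minkowski's inequality, the $L^q$-norm of the distance increases by at most $r$.
\end{proof}

\subsection{An Estimate Independent of the Degree}

\begin{prop}\label{prop:second}
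For $n\ge d$ we have $\Gamma(n,16n)\le(C_2d)^{26d}$.
\end{prop}

We first treat polynomials that are concentrated near one point.

\begin{lemma}\label{lem:local}
Let $n\ge d$, $nr\ge1$, and $v\in K$. Let $G$ be a real matrix polynomial of degree at most $n$ with $\|G(x)\|\le(1+\rho(x,v)/r)^{-6d}$ on $K$. Then $\cn Gn\le(C_1d^3n^2r^2)^d$.
\end{lemma}

\begin{proof}
Translate so that $v=0$, and let $z_1,\dots,z_d$ be the linear forms of a frame at $(v,r)$. By Lemma~\ref{lem:metric}(2), $|z_i(x)|\le(1+\rho(x,v)/r)^2$ on $K$. So $G$ and all $z_i^{3d}G$ are bounded by one on $K$. Their degrees are at most $4n$.

Let $o$ be the centroid of $K$. The classical inclusion $o-K\subseteq d(K-o)$ gives $a(o)\ge1/(d+1)\ge1/(2d)$ for $a\in\Lambda$. Put
\[
 \eta=\frac1{32n}\le r,\qquad\theta=\frac{\eta^2}{6d^3r^2}\le1 .
\]
For $\alpha\in\Z^d$ let $b=1+\|\alpha\|_\infty$ and
\[
 Z_\alpha=\{x\in K\mid\|z(x)-\alpha\|_\infty\le1\},\qquad|\zeta|_\alpha=\frac b\theta\|z(\zeta)\|_\infty .
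\]

Let $x\in Z_\alpha$ and $|\zeta|_\alpha\le1$. Parts (4), (2), and (1) of Lemma~\ref{lem:metric} give in turn
\[
 |x-v|_{v,r}\le db,\qquad1+\frac{\rho(x,v)}r\le3db,\qquad|\zeta|_{x,r}\le3db\cdot\frac{d\theta}b=\frac{\eta^2}{2dr^2}.
\]
Consequently, for all $a\in\Lambda$,
\[
 |\bar a(\zeta)|\le\frac{\eta\sqrt{a(x)}+\eta^2}{2d}\le\eta\sqrt{a(x)a(o)}+\eta^2a(o).
\]
By Lemma~\ref{lem:growth}, $G$ and all $z_i^{3d}G$ have norm at most $e$ at $x+\zeta$. Moreover, $\max\{1,\|z(x+\zeta)\|_\infty\}\ge\max\{1,b-3\}\ge b/4$. It follows that $\|G(x+\zeta)\|\le e(4/b)^{3d}$.

By~\eqref{eq:volume}, $Z_\alpha$ is covered by $(65b/\theta)^d$ balls of $|\cdot|_\alpha$-radius $\frac1{32}$ centered in $Z_\alpha$. Lemma~\ref{lem:extend} gives $f_\alpha\in W$ that agrees with $G$ near $Z_\alpha$ and satisfies
\[
 \|f_\alpha\|_W\le e\,(16640/\theta)^d\,b^{-2d}.
\]

The tent functions $\chi_\alpha=\prod_i\max\{0,1-|z_i-\alpha_i|\}$ form a locally finite partition of unity, and $\|\chi_\alpha\|_W\le1$ by~\eqref{eq:conv}. For $x\in K$, the function $\chi_\alpha$ vanishes near $x$ unless $x\in Z_\alpha$. Hence the finite sum $f=\sum_{Z_\alpha\neq\emptyset}\chi_\alpha f_\alpha$ agrees with $G$ near $K$. Finally,
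\[
 \sum_{\alpha\in\Z^d}(1+\|\alpha\|_\infty)^{-2d}\le\Bigl(\sum_{j\in\Z}(1+|j|)^{-2}\Bigr)^d\le3^d .
\]
Since $1/\theta=6144\,d^3n^2r^2$, Lemma~\ref{lem:weyl} proves the claim with $C_1=10^9$.
\end{proof}

We glue the local certificates by the partition of unity. The partition has smaller degree than the polynomial, so its own certified norm is controlled by induction.

\begin{proof}[Proof of Proposition~\ref{prop:second}]
For an integer $c\ge6$ put
\[
 q=cd^2,\qquad n_0=57600\,d^3q,\qquad\Theta=2\cdot2881^d\cdot3^{6d}\,(4C_1d^3n_0^2)^d .
\]
Then $\Theta\le(C_3c^2d^{13})^d$. We can therefore fix $c$, independently of $d$, so that $6\Theta^2<2^q$. We claim that
\begin{equation}\label{eq:induct}
 \Gamma(n,2n)\le\Theta^2\qquad\text{for every power $n$ of $8$ with }n\ge d .
\end{equation}
Rounding $n$ up to a power of $8$ then proves the proposition.

For $n<n_0$, \eqref{eq:induct} follows from Proposition~\ref{prop:first}. Let $n\ge n_0$. Then $n/8\ge d$, and we may assume~\eqref{eq:induct} for $n/8$. Apply Proposition~\ref{prop:partition} with $r=n_0/n$, so that $\deg\varphi_u\le n/32$. Define
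\[
 \psi_v=\sum_{u\in U,\ \rho(u,v)\le8r}\varphi_u\quad(v\in U),\qquad E=1-\sum_{v\in U}\psi_v^2\varphi_v ,
\]
and let $\Psi$ be the column vector with entries $\psi_v$.

Fix $x\in K$ and draw three points of $U$ independently with probabilities $\varphi_u(x)$. By the moment bound, each is farther than $4r$ from $x$ with probability at most $2^{-q}$. The number $1-E(x)$ is the probability that the second and third points both lie within $8r$ of the first. Thus $0\le E\le3\cdot2^{-q}$ on $K$. As $\deg E\le n/8$, the induction hypothesis gives
\begin{equation}\label{eq:E}
 \cn E{n/4}\le3\cdot2^{-q}\Theta^2<\tfrac12 .
\end{equation}

Let $P$ be an $l'\times l$ matrix polynomial with $\deg P\le n$ and $\|P\|_K\le1$. Then
\begin{equation}\label{eq:factor}
 (1-E)P=(\Psi^T\otimes I_{l'})\Bigl(\bigoplus_{v\in U}\varphi_vP\Bigr)(\Psi\otimes I_l).
\end{equation}
On $K$ we have $\sum_v\psi_v^2\le\sum_v\psi_v\le2881^d$, by Lemma~\ref{lem:metric}(3). Lemma~\ref{lem:rules}(4) and the induction hypothesis give
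\[
 \Gamma(n/32,n/4)\le\Gamma(n/8,n/4)^{1/4}\le\Theta^{1/2}.
\]
So each outer factor in~\eqref{eq:factor} has certified norm at most $(2881^d\Theta)^{1/2}$ at level $n/4$.

For the middle factor, let $x\in K$ and $R=\rho(x,v)/r$. The moment bound and $q\ge6d$ give
\[
 \varphi_v(x)\le\min\{1,2/R\}^q\le3^{6d}(1+R)^{-6d}.
\]
By Lemma~\ref{lem:local} with degree $3n/2$ and Lemma~\ref{lem:rules}(2), the middle factor has certified norm at most $3^{6d}(4C_1d^3n_0^2)^d$ at level $3n/2$.

Lemma~\ref{lem:rules}(1) now yields $\cn{(1-E)P}{2n}\le\Theta^2/2$. By~\eqref{eq:E} and Lemma~\ref{lem:rules}(3), $\cn P{2n}\le\Theta^2$. This proves~\eqref{eq:induct}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
Let $C_4=\max\{350,C_2\}$, and fix a positive integer $c$ with $(C_4ce^2)^{26}\le2^c$. Put $\lambda=\lceil\log(1+\min\{d,n\})\rceil$ and $p=cd\lambda$. Then $pn\ge d$ and
\[
 \min\{d,pn/d\}\le c\lambda\min\{d,n\}\le ce^{2\lambda}.
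\]
By Lemma~\ref{lem:rules}(4) and Propositions~\ref{prop:first} and~\ref{prop:second},
\[
 \Gamma(n,16pn)^p\le\Gamma(pn,16pn)\le(C_4ce^{2\lambda})^{26d}\le(C_4ce^2)^{26d\lambda}\le2^p .
\]
Since $16pn\le C_0\tau(d,n)$ for a suitable absolute constant $C_0$, the theorem follows.
\end{proof}

\section{Convergence Rates for Containment Problems}\label{sec:contain}

\subsection{The \texorpdfstring{$\pis$-in-$\sym$}{piS-in-S} Containment Problem}

Let $B(x)\in\sym^l[x]$ be a linear pencil. Denote by $\mu_-$ the infimum of its smallest eigenvalue on $\pisa$, and by $\mu_+$ the supremum of its largest eigenvalue there. Then $\pisa\subseteq S_B$ if and only if $\mu_-\ge0$. Step $t$ of the hierarchy in~\cite[Section 5]{Kellner} computes the lower bound
\[
 \mu(t)=\sup\{\mu\mid B(x)-\mu I_l\in\qm^l_t(\pi A)\}\le\mu_- .
\]

\begin{cor}\label{cor:pis-s}
Let $A$ be strictly feasible with $\pisa$ bounded. If $0<\varepsilon\le1$ and $t\ge C_5\,\tau(d,\varepsilon^{-1/2})$, then $\mu_--\mu(t)\le\varepsilon(\mu_+-\mu_-)$. In particular, for $t\ge C_5\,d\log(1+d)$,
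\[
 \mu_--\mu(t)\le\Bigl(\frac{C_5\,d\log(1+d)}t\Bigr)^2(\mu_+-\mu_-).
\]
\end{cor}

\begin{proof}
If $\mu_+=\mu_-$, then $B=\mu_-I_l$, since $\pisa$ has interior points. Otherwise apply Theorem~\ref{thm:main} to $F=I_l+(B-\mu_-I_l)/(\varepsilon(\mu_+-\mu_-))$ with $\delta=1$ and $\kappa=2/\varepsilon$.
\end{proof}

Thus any fixed relative accuracy is reached after $O(d)$ steps, however large the pencils are and however many variables are projected out.

\subsection{The \texorpdfstring{$\pis$-in-$\pis$}{piS-in-piS} Containment Problem}

Now let $B(x,y')=B_0+\sum_ix_iB_i+\sum_jy'_jB'_j\in\sym^l[x,y']$. Kellner~\cite[Section 4]{Kellner} expresses containment in $\pisb$ through a bilinear function of $x$ and a matrix variable. We use the same idea with a variable $w\in\R^d$ from the polar set, so that only $2d$ variables occur.

Let $\NN_t\subseteq\R[x,w]$ consist of the polynomials $s+g_0-\sum_{i=1}^dg_iw_i$ of the following kind. The summand $s$ has the form of an element of $\qm^1_t(\pi A)$, with multipliers that may depend on $(x,w)$. The $g_i$ are polynomials of degree at most $2t$ such that
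\[
 g_0\in\Sigma^1_t[x,w]\qquad\text{and}\qquad g_0B_0+\sum_{i=1}^dg_iB_i+\sum_jg'_jB'_j\in\Sigma^l_t[x,w]
\]
for some polynomials $g'_j$ of degree at most $2t$. Membership in the convex cone $\NN_t$ is a semidefinite feasibility problem.

\begin{cor}\label{cor:pis-pis}
Let $A$ be strictly feasible with $\pisa$ bounded, and let the origin be an interior point of $\pisb$. Let $0<\varepsilon\le1\le\alpha$.
\begin{enumerate}
\item If $1+\varepsilon-x^Tw\in\NN_t$, then $\pisa\subseteq(1+\varepsilon)\cl\pisb$.
\item If $\pisa\subseteq\cl\pisb$ and $-\pisa\subseteq\alpha\cl\pisb$, then $1+\varepsilon-x^Tw\in\NN_t$ for all $t\ge C_6\,\tau(d,\sqrt{\alpha/\varepsilon})$.
\end{enumerate}
\end{cor}

In part (2) one can take $\alpha=1$ if either set is symmetric about the origin.

\begin{proof}
The polar set $V=\{w\mid x^Tw\le1\ \forall x\in\pisb\}$ is compact and contains the origin. Its polar is $\cl\pisb$.

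(1): Evaluate at a point of $\pisa\times V$. There $s\ge0$. Choose $y'$ with $B(0,y')\succeq0$. For $\eta>0$, adding $\eta B(0,y')$ to the matrix above shows that $(g_1,\dots,g_d)/(g_0+\eta)\in\pisb$. Letting $\eta\to0$ gives $g_0-\sum_ig_iw_i\ge0$. Hence $x^Tw\le1+\varepsilon$ on $\pisa\times V$.

(2): On $K=\cl\pisa\times V$, the quadratic polynomial $(1+\varepsilon-x^Tw)/\varepsilon$ takes values in $[1,3\alpha/\varepsilon]$. By Theorem~\ref{thm:convex} it suffices to show that $au^2\in\NN_t$ whenever $a$ is affine and positive on $K$ and $\deg u\le t$.

Write $a=a_1(x)+c_0-c^Tw$, where $a_1$ has minimum zero on $\cl\pisa$. Then $c_0-c^Tw>0$ on $V$. So $c_0>0$, and $c/c_0\in\vartheta\cl\pisb\subseteq\pisb$ for some $0<\vartheta<1$. Thus $c_0B_0+\sum_ic_iB_i+\sum_jc'_jB'_j\succeq0$ for suitable $c'_j$. Take $g_i=c_iu^2$, $g'_j=c'_ju^2$, and $s=a_1u^2$, which has the required form by the proof of Lemma~\ref{lem:dual}.
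\end{proof}

\section{Lower Bounds}\label{sec:lower}

The proof of Theorem~\ref{thm:lower} rests on the fact that a square of low degree cannot concentrate near one point of a sphere. The computation is the usual proof of the uncertainty inequality on the sphere. The same phenomenon limits the hierarchy of upper bounds studied in~\cite{dKL}.

\begin{lemma}\label{lem:sphere}
Let $d\ge2$, $\beta\ge1$, and $R=(1+25/(24\beta^2))^{1/2}$. Let $L$ denote the average over the Euclidean sphere of radius $R$ in $\R^d$. Then $L(au^2)\ge0$ for every affine function $a$ that is nonnegative on the unit ball and every $u\in\R[x]$ of degree $n\le\beta(d-1)/5$.
\end{lemma}

\begin{proof}
We may assume $L(u^2)=1$. Consider $p(x)=u(Rx)$ on the unit sphere with its uniform probability measure, and put $c=\int x_1p^2$. The spherical Laplacian and gradient satisfy $\Delta x_1=-(d-1)x_1$ and $|\nabla x_1|^2=1-x_1^2$. Expansion in spherical harmonics gives $\int|\nabla p|^2\le n(n+d-2)\le\frac6{25}\beta^2(d-1)^2$. Since $\int x_1^2p^2\ge c^2$, we obtain
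\[
 (d-1)^2c^2=\Bigl(2\int p\,\langle\nabla x_1,\nabla p\rangle\Bigr)^2\le\tfrac{24}{25}\beta^2(d-1)^2(1-c^2).
\]
This means $R|c|\le1$. The same holds in every direction, so the point $L(xu^2)$ lies in the unit ball. The value of $a$ at this point is $L(au^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\beta=\lfloor\delta/2\rfloor\sqrt{\kappa-1}$ if $\delta\ge2$, and $\beta=(\kappa-1)/(2\sqrt\kappa)$ if $\delta=1$. In both cases $\beta\ge1$ and $\beta\ge\delta\sqrt\kappa/4$. Take $R$ as in Lemma~\ref{lem:sphere}, and choose $r>1$ with $R^2/r^2>1+\beta^{-2}$. Choose a polytope that contains the unit ball and lies in the ball of radius $r$. Let $A$ be the diagonal pencil of its facet inequalities. Every element of $\qm^l_t(\pi A)$ is then a sum of terms $a\,uu^T$, where $\deg u\le t$ and $a$ is affine and nonnegative on the unit ball.

If $\delta\ge2$, let
\[
 F=\frac{\kappa+1}2-\frac{\kappa-1}2\,T_{\lfloor\delta/2\rfloor}\Bigl(\frac{2x^Tx}{r^2}-1\Bigr).
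\]
Then $1\le F\le\kappa$ on $S_A$. On the sphere of radius $R$, the Chebyshev factor exceeds $1+2/(\kappa-1)$ by~\eqref{eq:cheb}, so $F<0$ there.

If $\delta=1$, let
\[
 F=\frac{\kappa+1}2I_{d+1}+\frac{\kappa-1}{2r}\begin{bmatrix}0&x^T\\x&0\end{bmatrix},\qquad v=\begin{pmatrix}1\\-x/R\end{pmatrix}.
\]
Then $I\preceq F\preceq\kappa I$ on $S_A$. On the sphere of radius $R$ we have $v^TFv=\kappa+1-(\kappa-1)R/r$. This is negative, because $1+\beta^{-2}=(\kappa+1)^2/(\kappa-1)^2$.

In both cases, Lemma~\ref{lem:sphere} shows that $F\in\qm^l_t(\pi A)$ forces $t+1>\beta(d-1)/5\ge d\,\delta\sqrt\kappa/40$.
\end{proof}

Finally, we show that the exponent in Corollary~\ref{cor:pis-s} is attained by a fixed instance. The argument is of the type introduced by Stengle~\cite{Stengle}. A related scalar example, with nonconvex quadrics tangent at a point, appears in~\cite[Example 2.22]{TB}.

\begin{ex}\label{ex:fixed}
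In $\R^3$ put $b=(x_1,\,x_2,\,-x_1-x_2)^T$ and
\[
 A(x)=(1-x_3)\oplus\bigoplus_{i=1}^3\begin{bmatrix}x_3&b_i\\b_i&1\end{bmatrix},\qquad
 B(x)=\begin{bmatrix}x_3&b^T\\b&2I_3\end{bmatrix}.
\]
The pencil $A$ is strictly feasible, $S_A=\{\max_ib_i^2\le x_3\le1\}$, and $S_B=\{x_3\ge b^Tb/2\}$. As the $b_i$ sum to zero, $\max_ib_i^2\ge b^Tb/2$. Hence $S_A\subseteq S_B$, and $\mu_-=0$ because $B(0)$ is singular. We claim that
\[
 \mu(t)\le-\frac1{800(t+1)^2}\qquad\text{for all }t\ge0 .
\]

Suppose not. Then $B+\varepsilon I_4\in\qm^4_t(\pi A)$, where $n=2t+2$ and $\varepsilon=1/(200n^2)$. Evaluate the certificate as a quadratic form at the vector $(1,-b/2)$ and complete the square in each $2\times2$ block. This gives
\[
 x_3-\tfrac12b^Tb+\varepsilon\bigl(1+\tfrac14b^Tb\bigr)=\sigma_0+\sigma_4(1-x_3)+\sum_{i=1}^3\sigma_i(x_3-b_i^2)
\]
with sums of squares $\sigma_i$, where $\sigma_1,\sigma_2,\sigma_3$ have degree at most $n$.

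Fix $i\in\{1,2,3\}$. Consider the curve on which $b_i=0$, the other two entries of $b$ are $s$ and $-s$, and $x_3=s^2$. For $|s|\le1$ it lies in $S_A$, and the identity gives $0\le s^2\sigma_i\le2\varepsilon$ on it. This polynomial in $s$ has degree at most $3n$. Substitute $s=\sin\theta$ and apply Bernstein's inequality for trigonometric polynomials to the second derivative at $\theta=0$. We get $\sigma_i(0)\le9n^2\varepsilon$.

Now let $\sigma(s)=\sum_{i=1}^3\sigma_i(0,0,s)$. The identity gives $s\sigma(s)\le s+\varepsilon$ for all $s\le1$. Hence $\sigma(-2\varepsilon)\ge\frac12$, and $0\le\sigma\le2$ on $[\varepsilon,1]$. Markov's inequality on this interval gives $|\sigma^{(j)}(\varepsilon)|\le2(4n^2)^j$. By Taylor expansion at $\varepsilon$, both $\sigma(0)$ and $\sigma(-2\varepsilon)$ differ from $\sigma(\varepsilon)$ by at most $2(e^{12n^2\varepsilon}-1)$. Therefore
\[
 \tfrac12\le\sigma(-2\varepsilon)\le27n^2\varepsilon+4\bigl(e^{12n^2\varepsilon}-1\bigr)<0.4,
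\]
a contradiction. So no step of the hierarchy certifies this containment, and by Corollary~\ref{cor:pis-s} the error is of exact order $t^{-2}$.
\end{ex}

\end{document}
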